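# A Short Proof of the Taut Tree Algorithm for Minimax Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker learns only that an outcome is one of the two endpoints of an edge in a known tree, and does not know how that edge was selected. For any strictly positive distribution on the outcomes, the taut tree algorithm of Van Ommen, Koolen and Grünwald computes a coarsening mechanism satisfying the RCAR condition, which certifies that the mechanism maximizes the conditional entropy. We give a short, self-contained proof of this theorem. After a change of variables, the sum in the algorithm's recursion is the marginal constraint at a vertex, and its minimum or maximum is the RCAR condition at an edge. The proof needs neither a decomposition of the tree nor convex duality.

**Keywords:** Coarse data · Minimax decision making · Maximum entropy · Taut string

## 1 Introduction

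An outcome $X$ is drawn from a known distribution on a finite set $\mathcal X$. Before acting, a decision maker is told only a set $Y$ containing $X$, taken from a known family $\mathcal Y$. What this information is worth depends on the rule that selected $Y$. If the rule is unknown, the decision maker can guard against the least favourable one.

The Monty Hall puzzle [9] is a small instance. A prize is equally likely to be behind each of three doors, and the contestant points at door 2. The host opens another door with no prize behind it, so that either $\{1,2\}$ or $\{2,3\}$ remains closed. These two sets are the edges of a path. The least favourable host tosses a fair coin whenever he has a choice. Door 2 then has conditional probability $1/3$, whichever pair remains.

Van Ommen, Koolen and Grünwald [13] gave an algorithm that finds such a least favourable rule whenever $\mathcal Y$ is the edge set of a tree. Their main theorem [13, Theorem 2] says that the output of this *taut tree algorithm* has the prescribed marginal on $\mathcal X$ and satisfies an optimality condition called RCAR. We give a simpler proof of that theorem. It covers the same algorithm in the same generality: any tree with at least two vertices, any strictly positive distribution, and any root.

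The RCAR condition comes from [12]. Paths were solved by means of taut strings in [10], and other families $\mathcal Y$ were studied in [11]. The only earlier proof of the tree theorem that we know is the one in [13]. It groups the vertices into connected blocks on which a parameter of the algorithm is constant, and proves a summation identity by induction over these blocks. It then solves the marginal constraints by alternating sums within each block, and uses the identity to match those sums to the output. We keep only its first observation, that the functions in the algorithm are monotone. The rest is replaced by one check at a vertex and one at an edge. These checks also give the RCAR inequalities, which [13] leaves to the reader, and show that the algorithm never divides by zero.

Closely related algorithms are known in total variation denoising. The recursion of [13] is a one-sided form of the dynamic program of Kolmogorov, Pock and Rolinek [8], which extends that of Johnson [7]. Our two checks are the standard optimality conditions of an isotonic regression problem (see [2,3]). Our contribution is to observe that they can be read directly from the algorithm, and that a single division turns them into the RCAR mechanism. Section 4.1 compares this with a proof by way of [8].

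Section 2 gives the definitions and the change of variables. Section 3 illustrates it on paths, and Sect. 4 treats trees, including the running time. The proofs are collected in the appendix. The complete argument for the main theorem consists of the proofs of Lemma 1 and Theorem 2.

## 2 Preliminaries

Throughout, $(\mathcal X,\mathcal Y)$ is a tree with $n\ge2$ vertices, and $p$ is a probability distribution on $\mathcal X$ with all $p_x>0$. Vertices are called *outcomes* and edges *messages*. A *coarsening mechanism* is a nonnegative function $P$ on $\mathcal X\times\mathcal Y$ that vanishes when $x\notin y$ and has $\sum_{y\ni x}P(x,y)=p_x$ for all $x$. In particular, it is a probability distribution. (For $n=1$ there are no messages, and hence no mechanisms.)

A mechanism satisfies the *RCAR condition* with vector $q\in[0,1]^{\mathcal X}$ if

$$
\begin{aligned}
P(x\mid y)&=q_x &&\text{whenever } x\in y \text{ and } P(y)>0,\\
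q_x+q_{x'}&\le1 &&\text{for every } \{x,x'\}\in\mathcal Y.
\end{aligned}\tag{1}
$$

The name refers to a reversal of the coarsening at random condition of [6].

Such a mechanism maximizes the conditional entropy $H(X\mid Y)$. Indeed, by Gibbs' inequality and the second line of (1), every mechanism has $H(X\mid Y)\le-\sum_xp_x\log q_x$, and by the first line $P$ attains this bound. By [12, Theorem 18], $P$ is also maximin optimal for other loss functions, under finiteness, continuity and symmetry conditions on their generalized entropy. That result motivates (1), but our proofs do not use it.

Instead of the probabilities $P(y)$, we work with weights $w_y$ on the messages, scaled as in the following lemma.

**Lemma 1.** *Let $q\in\mathbb R^{\mathcal X}$ and $w\in\mathbb R^{\mathcal Y}$. Suppose that at every vertex $x$,*

$$
\sum_{y\ni x}w_y=p_x(1-q_x),\tag{V}
$$

*and at every edge $y=\{x,x'\}$,*

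$$
w_y\ge0\quad\text{and}\quad q_x+q_{x'}\le1,\quad\text{with equality in at least one of the two.}\tag{E}
$$

*Then $0<q_x<1$ for all $x$, and $P(x,y)=w_y/(1-q_x)$ for $x\in y$ defines a coarsening mechanism that satisfies (1) with vector $q$. Its message probabilities are*

$$
P(y)=\frac{w_y}{q_x(1-q_x)}\qquad\text{for either }x\in y.\tag{2}
$$

For the Monty Hall puzzle, take $q=(2/3,1/3,2/3)$ and give both messages weight $1/9$. The lemma splits the mass of door 2 into two parts of $1/6$, which is the host's fair coin.

## 3 Path Graphs and Taut Strings

On a path, the variables of Lemma 1 have a geometric meaning. We describe it first because it suggests the proof for trees, although that proof does not depend on it.

Let $\mathcal X=\{1,\dots,n\}$, with messages $y_k=\{k,k+1\}$ for $0<k<n$. Following [10,13], place pins at

$$
A_k=\Bigl(\sum_{i\le k}p_i,\ \sum_{i\le k,\ i\text{ even}}p_i\Bigr),\qquad k=0,\dots,n.
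$$

The *taut string* is the shortest graph of a continuous function from $A_0$ to $A_n$ that passes on or above the odd pins, and on or below the even ones. For taut strings and their computation, see [2,4].

**Theorem 1** ([10]; [13, Theorem 1]). *For $0<k<n$, let $w_k$ be the vertical distance from $A_k$ to the taut string. There is a coarsening mechanism $P$ on the path that satisfies (1) and has the following form.*

- *If $w_k=0$, then $P(y_k)=0$.*
- *If $w_k>0$, then the string passes $A_k$ with a slope $s_k\in(0,1)$, and $P(y_k)=w_k/(s_k(1-s_k))$. Given $y_k$, its even outcome has probability $s_k$.*

Here (V) records how the gap between pin and string changes from one pin to the next. Condition (E) says that the string bends only where it touches a pin, and only in the direction that the pin forces. Reading these gaps as dual variables is familiar from total variation denoising; see for example [1].

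## 4 General Trees

### 4.1 The Algorithm and Its Correctness

Let $S$ be either class of the bipartition of the tree, so that every edge has exactly one endpoint in $S$. Choose a root $r$. Denote the parent of $x\ne r$ by $\operatorname{pa}(x)$ and the set of children of $x$ by $\operatorname{Ch}(x)$. Let $p_x^S$ be the total probability of the vertices of $S$ in the subtree rooted at $x$, so that

$$
p_x^S=p_x\mathbf 1_S(x)+\sum_{c\in\operatorname{Ch}(x)}p_c^S.\tag{3}
$$

---

**The taut tree algorithm** [13, Algorithm 2]

1. From the leaves to the root, form the functions

$$
f_x(\alpha)=p_x\alpha+\sum_{c\in\operatorname{Ch}(x)}\bar f_c(\alpha),\qquad
\bar f_x(\alpha)=\begin{cases}\min(f_x(\alpha),p_x^S)&\text{if }x\in S,\\ \max(f_x(\alpha),p_x^S)&\text{if }x\notin S.\end{cases}\tag{4}
$$

2. From the root to the leaves, determine numbers $\alpha_x$ by

$$
f_r(\alpha_r)=p_r^S,\qquad f_x(\alpha_x)=\bar f_x(\alpha_{\operatorname{pa}(x)})\quad(x\ne r).\tag{5}
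$$

3. Put $q_x=\alpha_x$ for $x\in S$ and $q_x=1-\alpha_x$ for $x\notin S$. Output $P(x,y)=P(y)\,q_x$ for $x\in y$, where

$$
P(\{x,\operatorname{pa}(x)\})=\begin{cases}\dfrac{|\bar f_x(\alpha_x)-p_x^S|}{\alpha_x(1-\alpha_x)}&\text{if }\alpha_x=\alpha_{\operatorname{pa}(x)},\\[2mm] 0&\text{otherwise.}\end{cases}\tag{6}
$$

---

We let $\alpha$ range over $\mathbb R$ in (4), whereas [13] uses $[0,1]$. The theorem shows that this makes no difference.

**Theorem 2** ([13, Theorem 2]). *For every tree with at least two vertices, every strictly positive distribution $p$, and every choice of $S$ and $r$, the equations (5) have a unique solution, and all $\alpha_x$ lie in $(0,1)$. The output $P$ of the taut tree algorithm is a coarsening mechanism and satisfies the RCAR condition (1) with vector $q$.*

In the proof, the gap between $f_x(\alpha_x)$ and $p_x^S$ plays the part of the gap between string and pin. These gaps already occur in [13], as the numerators in (6). The simplification comes from checking the constraints before dividing by $\alpha_x(1-\alpha_x)$. Equation (V) then holds for the same reason whether or not neighbouring vertices share their value of $\alpha$, so there is no need to find the blocks on which $\alpha$ is constant.

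For comparison, (V) and (E) are the Karush–Kuhn–Tucker conditions (cf. [3, Lemma 2]) of the problem

$$
\text{minimize }\ \tfrac12\sum_xp_x\bigl(\alpha_x-\mathbf 1_S(x)\bigr)^2\quad\text{subject to }\alpha_x\le\alpha_{x'}\text{ for all }\{x,x'\}\in\mathcal Y\text{ with }x\in S.
$$

The functions $f_x-p_x^S$ are those that [8, Algorithm 2] computes for this problem, if its clipping intervals are allowed to be half-lines. To obtain Theorem 2 along that route, one would prove the dynamic program correct, differentiate its value functions, obtain Lagrange multipliers, and identify them with the numerators in (6). One would then still have to convert the multipliers into a mechanism, as Lemma 1 does. Our proof goes from (3)–(5) straight to Lemma 1.

### 4.2 Running Time

For completeness we also prove the time bound of [13, Sect. 4.2]. We store the functions in mergeable priority queues, as is done there and in [8, Sect. 4.2]. Equation (V) is useful here too, because it recovers the numerators in (6) after the queues have been merged.

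**Proposition 1.** *Under the assumptions of Theorem 2, the output of the taut tree algorithm can be computed in $O(n\log n)$ steps, counting each arithmetic operation or comparison as one step.*

## 5 Conclusion

The correctness of the taut tree algorithm can be checked one vertex and one edge at a time. The sum in (4) gives (V), the minimum or maximum in (4) gives (E), and dividing by $1-q_x$ produces the RCAR mechanism. On a path, the same two conditions describe the taut string.

## Appendix

*Proof (Lemma 1).* If all edges at $x$ have weight zero, then $q_x=1$ by (V). Otherwise some edge $\{x,x'\}$ has positive weight. Then $q_x=1-q_{x'}$ by (E), and this is positive by (V) at $x'$. So every $q_x$ is positive. Since every vertex has a neighbour, (E) now gives $q_x<1$ for all $x$.

Hence $P$ is well defined and nonnegative, and (V) says that $\sum_{y\ni x}P(x,y)=p_x$. Let $y=\{x,x'\}$. If $w_y=0$, then $P(y)=0$, in agreement with (2). If $w_y>0$, then $1-q_{x'}=q_x$, so

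$$
P(y)=\frac{w_y}{1-q_x}+\frac{w_y}{q_x}=\frac{w_y}{q_x(1-q_x)}\qquad\text{and}\qquad P(x\mid y)=q_x.
$$

The second line of (1) is part of (E). ∎

*Proof (Theorem 1).* Let $v_k$ be the height of $A_k$, and let $h_k$ be the height of the string at the same abscissa. Then $w_k=(-1)^k(v_k-h_k)\ge0$, where we put $w_0=w_n=0$. Between the abscissae of $A_{k-1}$ and $A_k$, the string is straight, with slope $s_k=(h_k-h_{k-1})/p_k$. Put $q_k=s_k$ for even $k$ and $q_k=1-s_k$ for odd $k$, and give $y_k$ the weight $w_k$. Since $v_k-v_{k-1}$ is $p_k$ for even $k$ and $0$ for odd $k$,

$$
w_{k-1}+w_k=(-1)^k(v_k-v_{k-1}-p_ks_k)=p_k(1-q_k).
$$

This is (V).

For $0<k<n$, the derivative of the length $\sum_ip_i\sqrt{1+s_i^2}$ with respect to $h_k$ is $\varphi(s_k)-\varphi(s_{k+1})$, where $\varphi(s)=s/\sqrt{1+s^2}$ is strictly increasing. For even $k$ we are free to lower $h_k$, so minimality gives $s_k\le s_{k+1}$. For odd $k$ we are free to raise it, so $s_k\ge s_{k+1}$. In both cases $q_k+q_{k+1}\le1$. If $w_k>0$, then $h_k$ can move both ways, so $s_k=s_{k+1}$ and $q_k+q_{k+1}=1$. This is (E), and Lemma 1 gives the stated mechanism. ∎

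*Proof (Theorem 2).* Continuous nondecreasing functions are closed under sums and under taking a minimum or maximum with a constant. So each $f_x$ is $p_x\alpha$ plus a continuous nondecreasing function, and is therefore an increasing bijection of $\mathbb R$. Thus (5) has a unique solution. Define

$$
w_x=\begin{cases}p_x^S-f_x(\alpha_x)&\text{if }x\in S,\\ f_x(\alpha_x)-p_x^S&\text{if }x\notin S.\end{cases}
$$

Then $w_r=0$. For $x\ne r$, give the edge $\{x,\operatorname{pa}(x)\}$ the weight $w_x$.

*Vertices.* By (5), $\bar f_c(\alpha_x)=f_c(\alpha_c)$ for every child $c$ of $x$. Evaluating (4) at $\alpha_x$ and subtracting it from (3) therefore gives

$$
p_x^S-f_x(\alpha_x)=p_x\bigl(\mathbf 1_S(x)-\alpha_x\bigr)+\sum_{c\in\operatorname{Ch}(x)}\bigl(p_c^S-f_c(\alpha_c)\bigr).
$$

The children lie in the class opposite to $x$. So, after a change of sign if $x\notin S$, this reads

$$
w_x=p_x(1-q_x)-\sum_{c\in\operatorname{Ch}(x)}w_c,\tag{7}
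$$

which is (V).

*Edges.* Let $x\ne r$ and $u=\operatorname{pa}(x)$. If $x\in S$, then $f_x(\alpha_x)=\min(f_x(\alpha_u),p_x^S)$. As $f_x$ is strictly increasing, this says that $\alpha_x\le\alpha_u$ and $w_x\ge0$, with at least one equality. If $x\notin S$, the maximum says in the same way that $\alpha_x\ge\alpha_u$ and $w_x\ge0$, with at least one equality. In both cases $q_x+q_u=1-|\alpha_x-\alpha_u|$, so (E) holds.

*Output.* Lemma 1 now gives $\alpha_x\in(0,1)$ for all $x$, and an RCAR mechanism with vector $q$. This mechanism is the algorithm's output, because (2) agrees with (6). Indeed, if $\alpha_x=\alpha_u$, then $\bar f_x(\alpha_x)=f_x(\alpha_x)$ by (5), so the fraction in (6) is $w_x/(q_x(1-q_x))$. If $\alpha_x\ne\alpha_u$, then $w_x=0$ by (E). ∎

*Proof (Proposition 1).* The numbers $p_x^S$ follow from (3) in $O(n)$ steps. Represent a continuous piecewise linear function by its leftmost and rightmost affine pieces and a multiset of *bends* $(b,d)$, where $b$ is a position and $d$ a change of slope. Keep the bends in two cross-linked Fibonacci heaps, ordered by $b$ and by $-b$. On at most $n$ items, these heaps support insertion, deletion, merging and finding the minimum in amortized time $O(\log n)$ [5].

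To form $f_x$, add the end pieces of the functions $\bar f_c$ to $p_x\alpha$ and merge their heaps. Next we find the point $z_x$ with $f_x(z_x)=p_x^S$, and form $\bar f_x$. Suppose $x\in S$, and let $\ell$ be the rightmost piece. While bends remain and the rightmost one, $(b,d)$, has $\ell(b)>p_x^S$, delete it and replace $\ell(\alpha)$ by $\ell(\alpha)-d(\alpha-b)$. At each test $\ell(b)=f_x(b)$, so exactly the bends to the right of $z_x$ are deleted. Afterwards $\ell$ is the piece of $f_x$ immediately to the right of $z_x$. It has a slope $m>0$, and solving $\ell(z_x)=p_x^S$ gives $z_x$. Inserting the bend $(z_x,-m)$ and making the rightmost piece the constant $p_x^S$ yields $\bar f_x$. For $x\notin S$, proceed symmetrically from the left.

Each vertex inserts one bend, each bend is deleted at most once, and each edge causes one merge. So there are $O(n)$ heap operations, which take $O(n\log n)$ steps in total.

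By (5), $\alpha_r=z_r$. For $x\ne r$, we have $\alpha_x=\min(\alpha_{\operatorname{pa}(x)},z_x)$ if $x\in S$, and $\alpha_x=\max(\alpha_{\operatorname{pa}(x)},z_x)$ otherwise. Finally, (7) gives the weights from the leaves upward, and $P(x,y)=w_y/(1-q_x)$ gives the output. These passes take $O(n)$ steps. ∎
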